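# What Signature Kernels Cannot See: An Invariance Principle in Total Variation up to Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the truncated signature of a long random sequence reveals about the law that generated it. For hidden Markov sequences of length ℓ, we show that up to degree c log ℓ its distribution is asymptotically determined by two parameters, the mean and the one-sided long-run covariance. If two sources share these parameters, their signatures truncated at degree m are within C^m ℓ^(−c) in total variation, so no classifier can tell them apart. This holds for real-valued time series and for strings, although the number of features is a power of ℓ. It extends to the discretized signature kernel over any static kernel on a finite set. For time series we obtain Donsker's theorem for the signature in total variation, and the logarithmic order is optimal. The proof combines an entropy inequality with a recursion that doubles the degree of exact agreement.

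**Keywords:** Signature kernels, string kernels, truncation, total variation, nilpotent groups

## 1. Introduction

Király and Oberhauser (2019) build kernels for sequences from signature features truncated at a degree m. Two aspects of their construction motivate this article.

(A) Sequences are long and the degree is small. One of their experiments has length ℓ = 3000 and m ≤ 3.

(B) The features of a sequence are designed to approximate those of a path, including a path perturbed by noise.

How must m grow with ℓ before the features carry more information than those of the limiting path? Convergence in norm or in law cannot answer this, because a nonlinear learner may exploit arbitrarily small discrepancies among exponentially many coordinates. An answer that applies to every learner requires total variation, denoted TV.

### 1.1. Sources

Let V be a real vector space of dimension d+1 ≥ 2, with a linear form t called time. Let (Y_i) be a stationary irreducible Markov chain on a finite set, with transition matrix P and a state o such that P(o,o) > 0. Given Y, let the steps v_i be independent with laws $\nu_{Y_i}$ on {t = 1}.

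**Definition 1.1** We call (v_i) a *source* in either of the following cases.

- *Continuous.* Here V = ℝ × ℝ^d and t is the first coordinate. Every ν_y has a finite exponential moment, and ν_o dominates a positive multiple of Lebesgue measure on some cube in {t = 1}.
- *Discrete.* Here V has a finite alphabet 𝒜 as a basis, t(a) = 1 for every letter, and the steps are letters. The words that can be emitted along closed walks at o generate the free group on 𝒜. This holds, for example, if ν_o charges every letter.

A continuous source gives the increments of a time series with a time coordinate added. In both cases put

$$S^n=e^{v_1}\cdots e^{v_n},\qquad e_0=\mathbb E v_1,\qquad \xi_i=v_i-e_0,$$

$$M=\tfrac12\,\mathbb E[\xi_0\otimes\xi_0]+\sum_{j\ge1}\mathbb E[\xi_0\otimes\xi_j].$$

The product is taken in the tensor algebra. Thus S^n is the signature of the piecewise linear path with these steps. Its truncation $S^n_{\le m}$ is the discretized signature of order m in Appendix B of Király and Oberhauser (2019). We call M the *one-sided long-run covariance*.

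Fix a basis e_1, …, e_d of ker t. Let δ_h be the algebra automorphism that multiplies e_0 by h and e_1, …, e_d by √h. The *rescaled signature* is $X^\ell=\delta_{1/\ell}S^\ell$. The norm ‖·‖ of a tensor series is the sum of the absolute values of its coefficients on words in e_0, …, e_d.

### 1.2. Main results

**Theorem 1** *Consider two continuous sources of the same dimension, or two discrete sources on the same alphabet. Suppose they have the same mean and the same M. Then there are c, C > 0 such that, for all m, ℓ ≥ 1,*

$$\mathrm{TV}\big(S^\ell_{\le m},\,S'^{\,\ell}_{\le m}\big)\le C^m\ell^{-c}.$$

*Moreover, the sequences can be coupled so that, with probability at least 1 − Cℓ^(−c), their signatures agree exactly up to degree c log ℓ and the untruncated signatures satisfy*

$$\|X^\ell-X'^{\,\ell}\|\le e^{-c(\log\ell)^2}.$$

Neither hypothesis can be dropped. Different means are separated at degree one. Different M give different limiting expectations of X^ℓ at degree two, where the variances are bounded.

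**Theorem 2** *Consider a continuous source with symmetric M, for example one with independent steps. Let W be Brownian motion with covariance 2M, and let B be the Stratonovich signature of s ↦ (s, W_s) on [0,1]. Then*

$$\mathrm{TV}\big(X^\ell_{\le m},\,B_{\le m}\big)\le C^m\ell^{-c}.$$

*For every ε > 0 and all large ℓ, this distance equals 1 whenever $m\ge(1+\varepsilon)\log_{d+1}\ell$.*

The next result concerns the discretized signature kernel $\mathrm k_m^+$ over a static kernel k. Its feature map is the truncation at degree m of

$$S^+(\mathrm k_x)=\prod_{i=1}^{\ell}(1+\mathrm k_{x_i}-\mathrm k_{x_{i-1}}).$$

Call a stationary sequence in a finite set 𝒳 *regular* if it is emitted by a chain as in Section 1.1 and the state o can emit every element of 𝒳.

**Theorem 3** *Let x and x′ be regular.*

1. *Suppose the indicator vectors of the symbols x_i and x′_i have the same mean and the same M. Then the joint laws of the counts of all subsequences of length at most m, which are the features of the string kernel without gap penalty, are within C^m ℓ^(−c) in total variation.*
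2. *Suppose the same holds for the indicator vectors of consecutive pairs. Then the bound holds for the features of $\mathrm k_m^+$ over every positive definite kernel k, with constants independent of k.*

**Example 1.2** Independent Gaussian returns and returns with regime-switching volatility satisfy Theorem 1 if both are centred and have the same variance. At degree c log ℓ, the signature therefore detects neither volatility clustering nor excess kurtosis.

**Example 1.3** Let x consist of fair independent bits. Let x′ be a stationary concatenation of independent pieces, each of which is, with equal probability, one fair bit or a uniform five-bit word of even parity. Any four symbols of x′ are independent and fair, so Theorem 3 applies.

The average parity of five consecutive bits separates x from x′ with exponentially small error. Yet every classifier based on $\mathrm k_m^+$ with m ≤ c log ℓ has error tending to 1/2, whatever the static kernel and the amount of training data.

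We do not determine the best constant c, and we prove optimality of the logarithmic order only in Theorem 2. For real-valued data our results concern the piecewise linear signature. They do not cover the order-one discretization or infinite-dimensional lifts of such data.

### 1.3. From approximation to exact agreement

The truncated signature has entropy at most (2^m log ℓ)^C, which is much smaller than ℓ. It therefore nearly forgets its first steps. Taking commutators shows that its law is nearly invariant under translations in the upper half of the degrees, of size roughly exp(−Cm²).

Ordinary approximation has accuracy ℓ^(−c), so it could only reach degree about √(log ℓ). To go further, cut both sequences into N blocks and couple corresponding blocks to agree exactly up to degree m/2. The full signatures then differ by about N^(−m/8). This is small enough once N is exponential in m. The cost of doubling the degree is thus a factor exp(O(m)) in length, and the product of these costs is again exp(O(m)).

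### 1.4. Prior art and literature review

**(i) Signature kernels.** The kernels and their relation to string kernels are due to Király and Oberhauser (2019). Chevyrev and Oberhauser (2022) show that normalized untruncated signature moments characterize laws. Recent discretization estimates include Huber (2026) and Abi Jaber et al. (2026). Weak and strong error bounds do not by themselves control total variation.

**(ii) Limit theorems.** Convergence in law, including the role of M, is known from rough path theory (Breuillard et al., 2009; Kelly and Melbourne, 2016). For subsequence counts see Flajolet et al. (2006) and Even-Zohar et al. (2021).

The closest results are local limit theorems on nilpotent groups (Alexopoulos, 2002; Hough, 2019; Bénard and Breuillard, 2023) and total variation approximations of diffusions (Bally and Rey, 2016). These fix the group or the dimension. Here the nilpotency class grows like log ℓ and the dimension like a power of ℓ. We know of no earlier total variation theorem for signatures in this regime.

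**(iii) Tools.** Deriving near invariance from entropy increments goes back to Kaimanovich and Vershik (1983). Quantitative versions appear in Erschler and Karlsson (2010) and Benjamini et al. (2015). Our commutator argument is a version of the ball-box construction (Nagel et al., 1985) with control in the degree. We also use Bernoulli decompositions, as in McDonald (1979).

### 1.5. Outline

Section 2 gives moment bounds. Section 3 proves the entropy estimate, and Section 4 turns it into translation invariance. Section 5 contains the recursion and proves Theorem 1. Section 6 proves Theorems 2 and 3. Appendix A supplies a density bound for continuous sources.

### 1.6. Notation

Constants c, C, ℓ_0 depend only on the sources, and c and C may change between occurrences. Lengths are at least ℓ_0 unless stated otherwise. Conditioning on the two endpoint states of such a stretch increases probabilities by at most a factor C. A *loop* is a stretch that starts and ends at o. Loops of every length have probability at least c.

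For a continuous source, we split o into two states so that ν_o is *uniform* on a cube Q. This does not change the law of the steps.

The norm is submultiplicative. If z has terms only in degrees r, …, m, then

$$\|\delta_hz\|\le h^{r/2}\|z\|\quad(h\le1),\qquad \|\delta_hz\|\le h^{m}\|z\|\quad(h\ge1).\tag{1}$$

The first bound also holds without truncation. Write [x_1, …, x_r] = [x_1, [x_2, …, x_r]]. For a basis (b_i) and a word u, let b_u be the corresponding tensor and [b_u] the corresponding bracket. We use the following facts (Reutenauer, 1993).

- **(F1)** Signature coordinates multiply by the shuffle rule. A signature and its inverse have the same norm.
- **(F2)** If z = Σ z_u b_u is a homogeneous Lie polynomial of degree r, then Σ z_u [b_u] = rz.
- **(F3)** If g belongs to the group generated by the e^a, a ∈ 𝒜, then the lowest-degree term of g − 1 is an integer combination of brackets of letters.

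## 2. Moments of the rescaled signature

**Lemma 2.1** *For ℓ ≥ ℓ_0 and 0 ≤ n ≤ ℓ, the untruncated signature satisfies $\mathbb E\|\delta_{1/\ell}S^n\|^4\le C$.*

**Proof** Let π be the stationary law, ε = ℓ^(−1/2) and ρ = 8(d+1). Define functions of the state by

$$A(y)=\int\exp(\rho\,\delta_{1/\ell}v)\,\nu_y(dv),\qquad F_0=1,\qquad F_{n+1}=P(AF_n).$$

Then ‖A − 1‖ ≤ Cε. Since the ξ_i are centred, ‖πA − 1‖ ≤ Cε².

The seminorm $|F|=\sum_{j\ge0}\max_y\|P^j(F-\pi F)(y)\|$ is equivalent to max ‖F − πF‖ and satisfies |PF| ≤ (1−c)|F|. Put α_n = ‖πF_n‖ and β_n = |F_n|. Using

$$\pi F_{n+1}=(\pi A)(\pi F_n)+\pi\big((A-1)(F_n-\pi F_n)\big),$$

we get, for small ε,

$$\alpha_{n+1}\le(1+C\varepsilon^2)\alpha_n+C\varepsilon\beta_n,\qquad \beta_{n+1}\le(1-c/2)\beta_n+C\varepsilon\alpha_n.$$

Hence α_n + (2C/c)εβ_n grows by at most a factor 1 + O(ε²) per step, and α_n ≤ C for n ≤ ℓ.

It follows that the coefficient of a word w in $\delta_{1/\ell}S^n$ has expectation at most $C\rho^{-|w|}$ in absolute value. By (F1), the coefficient of u then has L⁴ norm at most $C(4/\rho)^{|u|}$. Summing over u proves the claim. ■

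**Lemma 2.2** *Conditionally on Y_0 and Y_n,*

$$\mathbb E\sum_{i\le n}\xi_i=O(1),\qquad \mathbb E\Big[\tfrac12\sum_{i\le n}\xi_i\otimes\xi_i+\sum_{i<j\le n}\xi_i\otimes\xi_j\Big]=nM+O(1).$$

**Proof** Write P^s = Π + R_s, where Π is the stationary projection and R_s decays exponentially. Insert this in the gaps between 0, i, n, or between 0, i, j, n. A centred step lying between two factors Π contributes zero, which gives the first claim.

In the double sum, the pattern (Π, R, Π) gives $n\sum_{j\ge1}\mathbb E[\xi_0\otimes\xi_j]+O(1)$. Every other surviving pattern has at least two factors R and sums to O(1). The diagonal sum differs from its stationary value by O(1). ■

## 3. Entropy: the signature forgets its beginning

In Sections 3 and 4 all tensors are truncated at degree m. We assume ℓ ≥ C^m for a sufficiently large C, and put

$$K=2^m\log\ell.$$

Let 𝔤 be the space of Lie polynomials of degree at most m. Apply t to a tensor through its degree-one part. Put 𝔥 = 𝔤 ∩ ker t and D = dim 𝔥 ≤ C^m.

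In the discrete case, let G be the group generated by the e^a, with counting measure. In the continuous case, let G = {e^Z : Z ∈ 𝔤, t(Z) ∈ ℤ}, with Lebesgue measure on each slice ne_0 + 𝔥. Left translations preserve this measure, since their Jacobians are unipotent.

Let $\mu_y^n$ be the law of (S^n, Y_n) given Y_0 = y. The group acts on such laws by left multiplication of the first coordinate. For fixed g, the distance $\mathrm{TV}(g\mu_{y'}^n,\mu_y^{n+s})$ is non-increasing in n, because appending a step applies the same Markov kernel to both laws.

**Lemma 3.1** *For a continuous source there is n_0 ≤ K^C with the following property. For each y there is a probability measure $\kappa_y\le2\mu_y^{n_0}$ whose density is at most exp(K^C) and which satisfies $\mathrm{TV}(\kappa_y,\mu_y^{n_0})\le1/\ell$.*

The proof is in Appendix A. In the discrete case take n_0 = 0 and κ_y = μ_y^0.

**Proposition 3.2** *For 1 ≤ s ≤ ℓ/4 and n ≥ ℓ/2,*

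$$\mathbb E\,\mathrm{TV}\big(S^s\mu^n_{Y_s},\,\mu^{n+s}_{Y_0}\big)\le K^C\sqrt{s/\ell}.$$

**Proof** Put $\tilde\mu_y^j=\mathbb E[S^j\kappa_{Y_j}\mid Y_0=y]$, and let H_j be its entropy averaged over y ∼ π. We claim that |H_j| ≤ K^C for j ≤ ℓ.

In the discrete case there are at most C^m coordinates in the letter basis, each in (1/m!)ℤ ∩ [0, ℓ^m]. This proves the claim.

In the continuous case, the density bound passes to mixtures of translates and gives the lower bound. For the upper bound, a random vector Z in ℝ^D has entropy at most CD(1 + 𝔼 log(2 + |Z|)). Apply this to the logarithm of the signature, whose norm is at most C^m(1 + Σ‖v_i‖)^m.

By stationarity and left invariance,

$$H_{j+s}-H_j=\mathbb E\,\mathrm{KL}\big(S^s\tilde\mu^j_{Y_s}\,\big\|\,\tilde\mu^{j+s}_{Y_0}\big).$$

Sum this identity over the multiples j of s in [0, ℓ/4]. For one of them the right side is at most K^C s/ℓ. Pinsker's inequality and Lemma 3.1 give the assertion for n = j + n_0 ≤ ℓ/2. Monotonicity extends it to larger n. ■

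## 4. From forgetting to translation invariance

Call g ∈ G *η-negligible* if $\mathrm{TV}(g\mu_o^n,\mu_o^{n+t(g)})\le\eta$ whenever both lengths are at least ℓ/2.

The *price* of g is the infimum of Σ(η_i + |t(g_i)|/ℓ) over factorizations of g into η_i-negligible elements g_i. Price is subadditive and invariant under inversion. If t(g) = 0 and the price is less than 1/2, all intermediate lengths stay above ℓ/2. Therefore

$$\mathrm{TV}(g\mu_o^\ell,\mu_o^\ell)\le\operatorname{price}(g).\tag{2}$$

### 4.1. Commutators

Let T be an integer between a sufficiently large constant and ℓ/4. A *T-vector* is an x ∈ V with $\|\delta_{1/T}x\|\le1$ that satisfies t(x) ∈ ℤ in the continuous case and $x\in\mathbb Z^{\mathcal A}$ in the discrete case.

**Lemma 4.1** *Every T-vector x is the degree-one part of some g_x ∈ G with $\|\delta_{1/T}g_x\|\le C$ and price at most $K^C\sqrt{T/\ell}$.*

**Proof** By inversion, assume s = t(x) ≥ 0. Apply Markov's inequality to Lemma 2.1 and Proposition 3.2, conditioned on Y_0 = Y_s = o. This gives the signature u of a loop of length s that satisfies both required bounds. For s = 0 take u = 1.

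It remains to correct the degree-one part by y = x − u_1. This vector lies in ker t and has norm at most C√T.

In the discrete case, y is a sum of O(√T) differences a − b of letters. Each e^a e^(−b) is a bounded product of fixed loop words and their inverses. By Proposition 3.2 its price is at most K^C/√ℓ.

In the continuous case, Proposition 3.2 with s = 1 shows that e^v has price at most K^C/√ℓ on a subset of Q of relative measure 9/10. Every sufficiently small vector of ker t is a difference of two points of this subset. Hence y is a sum of O(√T) differences v − v′ of such points.

In either case, multiply u by the corresponding O(√T) factors e^v e^(−v′). Each has rescaled norm at most 1 + C/√T, so both bounds are preserved. ■

**Lemma 4.2** *There is c_1 ∈ (0,1) with the following property. Let z be a homogeneous Lie polynomial of degree r ≥ 2 with $\|\delta_{1/T}z\|\le c_1^r$. In the discrete case, assume z is an integer combination of brackets of letters. Then z is a sum of at most C^r brackets [x_1, …, x_r] of T-vectors.*

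**Proof** In the continuous case apply (F2) in the basis δ_T e_i. The coefficients have absolute value at most one. Each nonzero bracket contains a vector of ker t, which can absorb its coefficient.

In the discrete case, lattice reduction (Cassels, 1959) gives a basis (b_i) of $\mathbb Z^{\mathcal A}$ such that

$$\beta_i:=\|\delta_{1/T}b_i\|\le C/\sqrt T,\qquad \Big\|\delta_{1/T}\sum a_ib_i\Big\|\ge c\sum|a_i|\beta_i.$$

Write z = Σ a_u [b_u] with integer coefficients, and let s_u ∈ {0, …, r−1} be the residue of a_u modulo r. Then z′ = (z − Σ s_u [b_u])/r is a Lie polynomial with integer coefficients z′_u on the tensors b_u. By (F2),

$$z=\sum_u n_u[b_u],\qquad n_u=s_u+z'_u.$$

The properties of the basis give

$$|n_u|\prod_i\beta_{u_i}\le C^r\big(\|\delta_{1/T}z\|+T^{-r/2}\big)\le2^{-r}.$$

Thus |n_u| ≤ L_1⋯L_r, where $L_i=\lfloor1/\beta_{u_i}\rfloor$. Expand $n_u=\sum_{j\le r}p_jL_1\cdots L_{j-1}$ with integers |p_j| ≤ L_j. Then n_u[b_u] is the sum of the r brackets

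$$[L_1b_{u_1},\dots,L_{j-1}b_{u_{j-1}},\,p_jb_{u_j},\,b_{u_{j+1}},\dots,b_{u_r}],$$

whose entries are T-vectors. ■

Fix q ≥ 0 with q < m ≤ 2q+1. Call z *admissible* if 1+z ∈ G, t(z) = 0, and z has no terms of degree at most q. The product of two admissible tensors vanishes. They therefore form an additive group, which is stable under conjugation by G.

We need one estimate on group commutators. We have

$$ghg^{-1}h^{-1}-1=[g-1,h-1]\,g^{-1}h^{-1}.$$

By induction, a nested commutator γ of r elements, each within ε ≤ 1/10 of 1, satisfies

$$\|\gamma-1\|\le(3\varepsilon)^r.\tag{3}$$

Moreover, γ − 1 has no terms below degree r, and its degree-r part is the bracket of the degree-one parts of these elements.

**Proposition 4.3** *If z is admissible and $\|\delta_{1/\ell}z\|\le K^{-Cm}$, then conditionally on Y_0 = Y_ℓ = o,*

$$\mathrm{TV}\big((1+z)S^\ell,S^\ell\big)\le\tfrac12.$$

**Proof** Take $T=\lfloor\ell/K^{C_1}\rfloor$, with C_1 chosen below. By (1), the hypothesis ensures $\|\delta_{1/T}z\|\le c_1^m$. If m = 1, apply Lemma 4.1 and (2).

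Otherwise, suppose z has no terms below degree r, where r > q. Then r ≥ 2 and r ≥ m/2. Decompose its degree-r part by Lemma 4.2, using (F3) in the discrete case. Replace each bracket by the nested commutator γ_i of the elements g_x from Lemma 4.1.

These commutators have total price at most $C^mK^C\sqrt{T/\ell}$. The remainder z⁺ = z − Σ(γ_i − 1) is admissible and has no terms below degree r+1. For a large integer constant L, (1) and (3) give

$$\|\delta_{1/(LT)}z^+\|\le L^{-r/2}(c_1^m+C^m)\le c_1^m.$$

The last inequality uses r ≥ m/2.

We can therefore repeat the step with z⁺ and LT. After at most m steps the remainder vanishes. Hence 1+z has price at most $C^mK^C\sqrt{L^mT/\ell}$, which is below any prescribed constant when C_1 is large. Now use (2) and condition on the final state. ■

### 4.2. Reducing the error

The recursion in Section 5 needs an error e^(−λ) at the cost of only a factor e^(−Cλ) in the radius, with C independent of m.

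**Proposition 4.4** *Let 1 ≤ λ ≤ log ℓ. If z is admissible and $\|\delta_{1/\ell}z\|\le e^{-C\lambda}K^{-Cm}$, then conditionally on any Y_0 and Y_ℓ,*

$$\mathrm{TV}\big((1+z)S^\ell,S^\ell\big)\le Ce^{-\lambda}.$$

**Proof** Put p = ⌈2λ⌉. Take p groups of ⌈C_2λ⌉ blocks each, where C_2 is large, and let J ≤ K^C be the total number of blocks. Each block has length n = ⌊ℓ/J⌋, and leftover steps are placed at the end. Let s(j) ∈ {0, …, p−1} be the group of block j. Given the states at their boundaries, the blocks are independent.

Let ν be the law of the signature of a loop of length n. Call an admissible w *small* if it satisfies the hypothesis of Proposition 4.3 at length n. For small w, the measure κ = ν ∧ (1−w)ν has mass at least 1/2, and

$$\nu\ge\tfrac12\big(\kappa+(1+w)\kappa\big).$$

So we can sample from ν as follows. With probability equal to the mass of κ, declare the block *active*, draw g′ from normalized κ, and output (1+εw)g′ for an independent fair bit ε. Otherwise draw g′ from the normalized remainder of ν and output it.

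Sample the blocks in order. For block j put

$$w_j=2^{s(j)}(g'_1\cdots g'_{j-1})^{-1}z\,(g'_1\cdots g'_{j-1}).$$

If the block is a loop and w_j is small, use the procedure above. Otherwise sample it directly, call its signature g′_j, and declare it inactive. Every block has the correct conditional law. The bits are independent of the states, the g′_j and the set of active blocks. Moving the factors 1+ε_j w_j to the left gives

$$S^\ell=\Big(1+\sum_{j\text{ active}}\epsilon_j2^{s(j)}z\Big)S^*,\tag{4}$$

where S* does not depend on the bits.

The product g′_1⋯g′_(j−1) differs from the true prefix by a factor 1+z′ with z′ admissible. The two therefore conjugate z in the same way. By Lemma 2.1, all J prefixes have rescaled norm at most Je^λ, except with probability Ce^(−λ). In that case

$$\|\delta_{1/n}w_j\|\le(2J)^m(Je^\lambda)^2\,2^p\,\|\delta_{1/\ell}z\|,$$

so every w_j is small.

Every second block is a loop with probability at least c, conditionally on the earlier such blocks. Each loop with small w_j is active with probability at least 1/2. Hence, for large C_2, every group contains an active block except with probability Ce^(−λ).

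On this event, choose one active block from each group. The coefficient of z in (4) then has an independent summand that is uniform on {0, …, 2^p − 1}. Adding 1 to it changes its law by at most 2^(−p) ≤ e^(−λ). ■

## 5. Coupling and recursion: from degree q to degree 2q

Fix two sources as in Theorem 1. Let X be the rescaled signature of the first at length ℓ, and X′ that of the second at length ℓ′. We allow ℓ′ ∈ {ℓ, 2ℓ} in the continuous case and take ℓ′ = ℓ in the discrete case.

Condition both on their endpoint states. Let Δ_m(ℓ) be the maximum of $\mathrm{TV}(X_{\le m},X'_{\le m})$ over these states and over ℓ′.

**Lemma 5.1** *There is C_0 ≥ 1 with the following property. Let q < m ≤ 2q+1, λ ≥ 1 and $\ell\ge e^{C_0(m+\lambda)}$. Suppose that in some coupling, outside an event of probability ε, the signatures agree up to degree q and*

$$\|X_{\le m}-X'_{\le m}\|\le e^{-C_0\lambda}K^{-C_0m}.$$

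*Then $\mathrm{TV}(X_{\le m},X'_{\le m})\le\varepsilon+Ce^{-\lambda}$.*

**Proof** Truncate at degree m. Let Λ be the image of the admissible tensors under $\delta_{1/\ell}$. It is a vector space in the continuous case and a lattice in the discrete case, of dimension at most D.

Let σ = e^(−Cλ)K^(−Cm) be a radius for which Proposition 4.4 applies to both signatures. Let ζ be independent and uniform on the ball of radius σ in Λ. Multiplication by 1+ζ changes each of the two laws by at most Ce^(−λ).

By Lemma 2.1, ‖X^(−1)‖ ≤ e^λ except with probability Ce^(−λ). For large C_0 we therefore have, outside an event of probability ε + Ce^(−λ),

$$X'=(1+\eta)X,\qquad\eta\in\Lambda,\qquad\|\eta\|\le\sigma e^{-\lambda}/D.$$

Then (1+ζ)X′ = (1+ζ+η)X. So it suffices to prove TV(ζ+η, ζ) ≤ Ce^(−λ) for each such η.

In the continuous case this follows by comparing the volumes of the balls of radii σ and σ − ‖η‖.

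In the discrete case, the real span of Λ is spanned by rescaled nested commutators of the e^a, each minus 1, or by rescaled differences of letters if m = 1. By (3), Λ has a fundamental domain within radius

$$\rho=D(C/\sqrt\ell)^{m/2}\le\sigma e^{-\lambda}/D.$$

The number of lattice points in a ball of radius s, multiplied by the covolume, lies between the volumes of the balls of radii s − ρ and s + ρ. The same comparison now applies. ■

### 5.1. The block coupling

Cut the first sequence into N ≥ 2 blocks of nearly equal lengths n_j ≥ ℓ_0. Cut the second in the same proportions h_j = n_j/ℓ ≤ 2/N.

Given all boundary states, couple corresponding blocks optimally up to degree q, independently for different j. Let g_j and g′_j be the untruncated block signatures, rescaled so that X = ∏g_j and X′ = ∏g′_j. The event E that all pairs agree up to degree q satisfies

$$\mathbb P(E^c)\le\sum_j\Delta_q(n_j).\tag{5}$$

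On E, the signatures X and X′ also agree up to degree q.

**Lemma 5.2** *For q ≥ 2, the untruncated signatures satisfy $\mathbb E[1_E\|X-X'\|]\le C(2/N)^{q/4}$.*

**Proof** Write

$$X-X'=\sum_jg_1\cdots g_{j-1}(g_j-g'_j)\,g'_{j+1}\cdots g'_N.$$

On E, the middle factor has no terms below degree q+1. By (1) and Lemma 2.1, its L⁴ norm on E is at most $Ch_j^{(q+1)/2}$. The prefix and the suffix have bounded L⁴ norms. Finally,

$$\sum_jh_j^{(q+1)/2}\le(2/N)^{(q-1)/2}\le(2/N)^{q/4}.\qquad\blacksquare$$

**Lemma 5.3** *We have Δ_2(ℓ) ≤ Cℓ^(−c).*

**Proof** First take N = ⌈ℓ^(1/3)⌉ and condition on the boundary states. By Lemmas 2.1 and 2.2, the rescaled sum of the ξ_i over block j has mean O(ℓ^(−1/2)), second moment h_j(M + Mᵀ) + O(1/ℓ), and third absolute moment O(N^(−3/2)). This holds for both sources.

Replacing the blocks one at a time and using Taylor's formula gives

$$|\mathbb Ef(X_{\le1})-\mathbb Ef(X'_{\le1})|\le C\ell^{-1/6}\|f\|_{C^3}.$$

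Smoothing indicator functions bounds the Prokhorov distance by Cℓ^(−1/24). By Strassen (1965), there is a coupling within this distance outside an event of this probability. Apply Lemma 5.1 with q = 0, m = 1 and λ a small multiple of log ℓ. We get Δ_1(ℓ) ≤ Cℓ^(−c).

Next use the block coupling with q = 1 and N a small power of ℓ, so that (5) is polynomially small. On E, the degree-two part of X − X′ is the sum of the degree-two parts of g_j − g′_j.

Given the boundary states, these summands are independent and have L² norm O(1/N). Since the two sources have the same M, Lemma 2.2 shows that their means are O(1/ℓ + N^(−3/2)). Here the second term accounts for words containing e_0. The sum therefore has L² norm O(N/ℓ + N^(−1/2)). Markov's inequality and Lemma 5.1 with q = 1, m = 2 finish the proof. ■

### 5.2. The recursion

**Theorem 4** *For all m ≥ 1 and ℓ ≥ ℓ_0, we have Δ_m(ℓ) ≤ C^m ℓ^(−c).*

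**Proof** We prove $\Delta_q(\ell)\le e^{b_q}\ell^{-a_q}$ for q = 2, 4, 8, …. Lemma 5.3 starts the induction, with b_2 ≥ 0 and a_2 ≤ 1/(2C_0).

Let m = 2q. For 0 < a ≤ a_q put

$$\lambda=a\log\ell,\qquad N=\big\lceil2e^{4(C_0+1)\lambda/q}K^{8C_0}\big\rceil.$$

Since log ℓ ≤ (q/a)e^(λ/q), there is C_3, depending only on C_0, such that

$$2N^2\le e^{C_3q}a^{-C_3}\ell^{C_3a/q}.$$

Choose

$$a=a_{2q}=\frac{a_q}{1+C_3/q}.$$

The product of the factors 1 + C_3/q over powers of two converges. Hence all a_q exceed some a_∞ > 0, and

$$2N^2\ell^{-a_q}\le e^{C_4q}\ell^{-a_{2q}}.\tag{6}$$

Set b_(2q) = b_q + C_5 q with C_5 large. We may assume λ > b_(2q), since otherwise the desired bound is at least one. Then λ ≥ 1 and $\ell\ge e^{C_0(m+\lambda)}$. By (6) we also have N ≤ √ℓ, so the blocks have length at least ℓ_0.

By Lemma 5.2 and the choice of N, the probability that E occurs but the distance condition of Lemma 5.1 fails is at most Ce^(−λ). That lemma, together with (5) and (6), gives

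$$\Delta_{2q}(\ell)\le Ne^{b_q}\Big(\frac{\ell}{2N}\Big)^{-a_q}+Ce^{-\lambda}\le e^{b_{2q}}\ell^{-a_{2q}}.$$

This closes the induction with b_q = O(q) and a_q ≥ a_∞. For general m, pass to the next power of two. ■

**Proof of Theorem 1** Averaging Theorem 4 over the endpoint states gives the first claim. Lengths below ℓ_0 are absorbed into C.

For the second claim, use the block coupling with q = ⌊ε log ℓ⌋ and N = ⌈ℓ^ε⌉. For small ε, Theorem 4 and (5) give ℙ(E^c) ≤ Cℓ^(−c). Lemma 5.2 bounds 𝔼[1_E ‖X − X′‖] by C exp(−c(log ℓ)²). Markov's inequality completes the proof. ■

## 6. Revisiting path, string and discretized signature kernels

### 6.1. The path limit

**Proof of Theorem 2** Conditionally on Y, every visit to o contributes a fixed positive definite covariance. Hence 2M = M + Mᵀ is positive definite. Independent Gaussian steps with mean e_0 and covariance 2M therefore form a continuous source with the same parameters.

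Use Theorem 4 to compare the given source with this Gaussian source at length ℓ. Then compare the Gaussian source with itself at lengths 2^jℓ and 2^(j+1)ℓ, for all j ≥ 0. The distances sum to at most C^m ℓ^(−c), so the laws converge in total variation. By the Wong–Zakai theorem for signatures (Friz and Victoir, 2010), the limit is the law of $B_{\le m}$.

By Lemma 3.1, the singular parts of the approximating laws have mass tending to zero. Thus $\log B_{\le m}$ has a density on e_0 + 𝔥. In contrast, $\log X^\ell_{\le m}$ lies in a polynomial image of ℝ^(dℓ), which is a null set when D > dℓ. Witt's dimension formula gives D ≥ c(d+1)^m/m, and the second claim follows. ■

### 6.2. The string kernel and the discretized signature kernel

**Proof of Theorem 3** We may assume |𝒳| ≥ 2. Suppose each letter a is assigned a tensor series φ(a) with constant term 1. The algebra homomorphism a ↦ log φ(a) sends $\prod e^{a_i}$ to ∏φ(a_i) and respects truncation. With φ(a) = 1 + a, the coefficients of the image are the subsequence counts. So part 1 follows from Theorem 1.

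For part 2, fix b ∈ 𝒳. Encode the pair (x_(i−1), x_i) by a single letter ∗ if x_(i−1) = b, and by itself otherwise. The hidden state is now (Y_i, x_(i−1), x_i), restricted to triples of positive probability. Closed walks at (o,b,b) emit the words

$$*,\qquad *\,(a,b)\,*,\qquad *\,(a,a')\,(a',b)\,*\qquad(a,a'\ne b).$$

These generate the free group on the new alphabet. The encoded sequences are thus discrete sources, and they have the same mean and the same M.

Put $\sigma_{aa'}=1+\mathrm k_{a'}-\mathrm k_a$ and $\varphi(a,a')=\sigma_{ba}\sigma_{aa'}\sigma_{ba'}^{-1}$. Since φ(b,a′) = 1 for every a′, the map φ is well defined on the new alphabet. The product telescopes:

$$S^+(\mathrm k_x)=\sigma_{bx_0}^{-1}\Big(\prod_i\varphi(x_{i-1},x_i)\Big)\sigma_{bx_\ell}.$$

The truncated features are therefore a function of x_0, x_ℓ and the truncated signature of the encoded word. The two laws of (x_0, x_ℓ) are exponentially close, because the one-point marginals agree and the chains mix. Theorem 4 holds conditionally on the endpoint states, which proves the claim. ■

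## Appendix A. Proof of Lemma 3.1

Write Ad(g)z = gzg^(−1). Differentiating the i-th step in direction e_a, where a ≥ 1, gives

$$(\partial_{i,a}S^n)(S^n)^{-1}=w_{i,a}:=\mathrm{Ad}(S^{i-1})\psi_a(v_i),\qquad\psi_a(v)=\int_0^1\mathrm{Ad}(e^{sv})e_a\,ds.$$

We find D of these vectors that span 𝔥 with a determinant that is not too small.

**Lemma A.1** *Let θ be a linear form of norm one on 𝔥, and let u_1, …, u_m be independent and uniform on Q. With probability at least 4^(−m), there are s < m and a ≥ 1 such that*

$$\big|\theta\big(\mathrm{Ad}(e^{u_1}\cdots e^{u_s})\psi_a(u_{s+1})\big)\big|\ge e^{-Cm^2}.$$

**Proof** Let θ_r be the maximum of |θ([e_u])| over words u of length r whose last letter is not 0. By (F2) and antisymmetry of the innermost bracket, θ_r bounds the norm of θ in degree r.

Choose r to maximize L^(mr)θ_r, where L is a large constant. Then θ_r ≥ L^(−m²), and θ_(r′) ≤ L^(−m)θ_r for r′ > r. Let a be the last letter of a word attaining θ_r. We obtain

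$$\theta\big((\mathrm{Ad}\,e^{u_1}-1)\cdots(\mathrm{Ad}\,e^{u_{r-1}}-1)\psi_a(u_r)\big)=\theta([u_1,\dots,u_{r-1},e_a])+O(C^mL^{-m}\theta_r).$$

For every linear form f on V, we have |f(u_1)| ≥ c max_i |f(e_i)| with probability at least 1/2. Apply this successively to the arguments of the bracket. With probability at least 2^(−m), the main term has absolute value at least c^m θ_r. For large L it dominates the error.

The left side expands into at most 2^m terms. Up to sign, each has the law of an expression in the statement. One of them is therefore at least e^(−Cm²) in absolute value with probability at least 4^(−m). ■

**Proof of Lemma 3.1** Give 𝔥 the Euclidean structure in which words are orthonormal. We collect vectors w_(i,a), always with Y_i = o, in consecutive trials.

In each trial, choose a unit form θ that annihilates the vectors collected so far. After a fixed number of steps, at time i say, the chain is at o with conditional probability at least c. It then stays at o for m steps with probability at least c^m. Apply Lemma A.1 to the normalization of θ ∘ Ad(S^i). With conditional probability at least c^m, the trial produces a vector at distance at least

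$$e^{-Cm^2}\|S^i\|^{-2}$$

from the previous span.

After DC^m log ℓ trials, which take n_0 ≤ K^C steps, we have collected D vectors except with probability ℓ^(−2). With the same exceptional probability, all these steps have norm at most C log ℓ, so that ‖S^i‖ ≤ ℓ^(Cm). Hence, with probability at least 1 − 1/ℓ, some D of the vectors have determinant at least η = ℓ^(−CmD) in absolute value.

Let κ_y be $\mu_y^{n_0}$ conditioned on this event. It remains to bound its density.

Fix the hidden states, a set of D coordinates of steps emitted at o, and the values of all other coordinates. The map from the chosen coordinates to $\log S^{n_0}$ is polynomial of degree at most m. Its Jacobian is the determinant of the corresponding w_(i,a), because the right-trivialized differential of the exponential is unipotent.

By Bézout's theorem, each point has at most m^D nondegenerate preimages. By the change of variables formula, the region where the Jacobian is at least η in absolute value contributes density at most (Cm)^D/η. There are at most (dn_0)^D choices of coordinates. The density of κ_y is therefore at most

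$$2(Cmdn_0)^D/\eta\le\exp(K^C).\qquad\blacksquare$$
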